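# The angler who does not watch his rods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An angler catches fish according to independent renewal–reward processes with continuous holding-time laws. He gains a nondecreasing utility of the catch and pays a nondecreasing cost of time. Karpowicz and Szajowski studied his optimal stopping times. We ask how much he loses by fixing these times in advance. Let $W$ and $C$ be the expected utility and cost of any stopping rule, and let $B$ be the net gain of the best fixed timetable.

For one rod and one stop, with concave utility, convex cost and a deadline, we prove $B\ge W-\sqrt{2WC}\ge W/2-C$. For one rod and one stop, with linear utility, linear cost and no deadline, we prove $B\ge(1-1/e)W-C$. Both bounds are sharp, and both become false when a second rod is added.

For any number of rods, two stops, a deadline and subadditive utilities, we prove $B\ge W/e-C$. The best constant here lies between $1/e$ and $16/35$. For linear utilities and decreasing failure rates it is exactly $1/2$, and exactly $1-1/e$ if the costs are also convex.

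## 1. Introduction

The fishing problem goes back to Starr [11], and its history is described by Ferguson [7]. Karpowicz [8] allowed the angler to change his place once before leaving. Karpowicz and Szajowski [9] gave him two rods, each producing a renewal–reward process, and also formulated a game between two anglers. Their optimal rules prescribe a new waiting time after each catch. This time comes from the fixed point of a nonlinear integral operator and can rarely be written down.

A simpler angler decides at home when to change his method and when to leave. He needs only the mean utility as a function of time. How much worse off can he be? Starr [11] made such a comparison for finitely many prey with exponential capture times. We know of no distribution-free answer for renewal streams. There, a long silence can reveal that a rod has become useless, so it is not evident that any uniform bound exists.

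The closest results are of three kinds.

- Klass [10] compared sums of independent variables up to a stopping time with the same sums up to an independent copy of that time. His constant is $20\cdot18^\alpha$ for functions of growth order $\alpha$.
- For monotone submodular functions of independent items, the ratio between adaptive and non-adaptive selection is at most $e/(e-1)$ under matroid constraints (Asadpour and Nazerzadeh [1]). Under prefix-closed constraints it is at most $2$ (Bradac, Singla and Zuzic [2]). Both constants are sharp.
- Brown, de la Peña and Sit [5] obtained a comparison with constant $2$ for general processes, but only at first passage times.

The first two kinds require independent increments, which our streams have only in the Poisson case. The third does not cover a rule that gives up between catches. The results below allow both dependence and arbitrary stopping rules.

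### 1.1. The expedition

There are $k$ rods. Rod $i$ has i.i.d. holding times $S^i_n$, called *gaps*, with a continuous distribution function $F_i$ and $F_i(0)=0$. Its fish have i.i.d. weights $X^i_n\ge0$ with finite mean. All these variables are independent. Let $N_i(t)$ be the number of catches by time $t$, and put
$$U_i(t)=\mathbf EN_i(t),\qquad M^i_t=\sum_{n\le N_i(t)}X^i_n,\qquad M_t=(M^1_t,\dots,M^k_t).$$

A *utility* is a continuous nondecreasing function $g:\mathbb R_+^k\to\mathbb R_+$ with $g(0)=0$ and $g(x+y)\le g(x)+g(y)$. The main examples are concave functions of the total weight and sums of concave functions of the separate weights. A *cost* is a continuous nondecreasing function $c$ on $[0,t_0]$ with $c(0)=0$, where $t_0$ is the deadline.

A *plan* is a stopping time $\tau\le t_0$ of the filtration $(\mathcal F_t)$ generated by the times and weights of the catches on all rods. Write
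$$W=\mathbf Eg(M_\tau),\qquad C=\mathbf Ec(\tau).$$

In the *two-stop problem*, a fresh independent set of rods is cast at time $\tau$ and used for a duration $\sigma\le t_0-\tau$. For each outcome of the first set, $\sigma$ is a stopping time of the second set. As in [9, Sections 3–4], the payoffs of the two periods $\mathfrak a,\mathfrak b$ are added:
$$W=\mathbf E\,[g^{\mathfrak a}(M^{\mathfrak a}_\tau)+g^{\mathfrak b}(M^{\mathfrak b}_\sigma)],\qquad C=\mathbf E\,[c^{\mathfrak a}(\tau)+c^{\mathfrak b}(\sigma)].$$

### 1.2. Fishing by a timetable

Put $f(t)=\mathbf Eg(M_t)$. This function is finite and continuous, because $g$ grows at most linearly and no fixed time is a catch time with positive probability. The best timetable gains
$$B=\max_{t\le t_0}\,[f(t)-c(t)]$$
with one stop, and
$$B=\max_{s+t\le t_0}\,[f^{\mathfrak a}(s)-c^{\mathfrak a}(s)+f^{\mathfrak b}(t)-c^{\mathfrak b}(t)]$$
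with two. In both cases $B\ge0$.

It can happen that $B=0<W-C$ (Example 1), so the ratio of net gains is unbounded. We therefore look for the largest $\kappa$ such that
$$B\ge\kappa W-C\quad\text{for every plan.}$$

| Rods | Utility | Cost | Deadline | Stops | Best $\kappa$ |
|---|---|---|---|---|---|
| one, any continuous law | concave | convex | yes | one | $1/2$ |
| one, any continuous law | linear | linear | no | one | $1-1/e$ |
| any number, any continuous laws | subadditive | any | yes | one or two | in $[1/e,\,16/35]$ |
| any number, decreasing failure rates | linear | any | yes | one or two | $1/2$ |
| any number, decreasing failure rates | linear | convex | yes | one or two | $1-1/e$ |

Section 3 proves the inequalities in the first two rows, and Section 4 proves the others. Section 5 contains the examples that bound $\kappa$ from above.

## 2. Stopping times and waiting times

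For a single rod we omit the index $i$ and write $T_n=S_1+\dots+S_n$ and $\bar F=1-F$.

**Lemma 1.** *Let $\tau$ be a finite stopping time of one rod. There are $\mathcal F_{T_n}$-measurable $R_n\in[0,\infty]$ such that $\tau\wedge T_{n+1}=(T_n+R_n)\wedge T_{n+1}$ on $\{T_n\le\tau\}$. If $\sum'$ denotes the sum over all $n\ge0$ with $T_n\le\tau$, then*
$$\mathbf EN(\tau)=\mathbf E\sum\nolimits'F(R_n),\qquad \mathbf EM_\tau=\mathbf EX\cdot\mathbf EN(\tau),\tag{1}$$
$$\mathbf E\psi(\tau)=\mathbf E\sum\nolimits'\int_0^{R_n}\bar F(z)\,\psi'(T_n+z)\,dz,\tag{2}$$
$$\mathbf E\chi(T_{N(\tau)})=\mathbf E\sum\nolimits'\bar F(R_n)\,\chi(T_n).\tag{3}$$
*Here $\psi$ is nondecreasing and absolutely continuous with $\psi(0)=0$, and $\chi\ge0$ is measurable.*

**Proof.** The representation is the standard one for point processes; see [3] and [9, Lemma 1]. On $\{T_n\le\tau\}$, the next fish is caught by time $\tau$ exactly when $S_{n+1}\le R_n$. The variables $S_{n+1}$ and $X_{n+1}$ are independent of each other and of $\mathcal F_{T_n}$. Condition on $\mathcal F_{T_n}$ and sum over $n$. ∎

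With several rods, or in the second period, we apply the lemma to one rod after fixing the outcomes of all the others.

## 3. Construction of a timetable for one rod

In Sections 3.1 and 3.2, $g$ is concave and $c$ is convex. The main step is to show that, under an optimal rule, the expected utility still to come never exceeds its value at the start.

### 3.1. A bounded number of catches

Fix $\kappa>0$ and consider the maximization of $\kappa W-C$ over plans $\tau\le T_K$. We use dynamic programming as in [9, Section 3.1]. The function $\Delta(m)=\mathbf Eg(m+X)-g(m)$ is nonnegative, continuous and nonincreasing. Put $V_0=0$ and, for $j\ge1$,
$$\Phi_j(m,t,r)=\int_0^r\big[\kappa\Delta(m)+\mathbf EV_{j-1}(m+X,t+z)\big]\,dF(z)-\int_0^r\bar F(z)\,c'(t+z)\,dz,$$
$$V_j(m,t)=\max_{0\le r\le t_0-t}\Phi_j(m,t,r).$$
These functions are bounded and continuous. The least maximizer $r_j(m,t)$ is therefore lower semicontinuous, and hence measurable. Put $r_0=0$.

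Let $\tau_K$ be the plan with $R_n=r_{K-n}(M_{T_n},T_n)$. By Lemma 1 and backward induction, it maximizes $\kappa W-C$ over plans $\tau\le T_K$. Denote its expected utility and cost by $W_K$ and $C_K$.

We also track the utility alone. Put $h_0=0$ and
$$H_j(m,t,z)=\mathbf 1_{\{z\le r_j(m,t)\}}\big[\Delta(m)+\mathbf Eh_{j-1}(m+X,t+z)\big],\qquad h_j(m,t)=\mathbf EH_j(m,t,S).$$
Thus $h_j(m,t)$ is the expected further utility just after a catch at time $t$, with total weight $m$ and $j$ catches still allowed. In particular, $W_K=h_K(0,0)$.

**Lemma 2.** *The functions $V_j(m,t)$, $r_j(m,t)$ and $h_j(m,t)$ are nondecreasing in $j$ and nonincreasing in $m$ and $t$. The function $H_j(m,t,z)$ is nonincreasing in $z$.*

**Proof.** Let $j\ge j'$, $m\le m'$ and $t\le t'$. We use induction on $j$. The case $j'=0$ is clear, since all the functions are nonnegative.

Let $j'\ge1$. By the induction hypothesis and the monotonicity of $\Delta$ and $c'$, the difference
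$$\Phi_j(m,t,r)-\Phi_{j'}(m',t',r)$$
is nondecreasing in $r\in[0,t_0-t']$. It vanishes at $r=0$, so $V_j(m,t)\ge V_{j'}(m',t')$.

For the maximizers we use the usual increasing-differences argument. Suppose that $r=r_j(m,t)$ is smaller than $r'=r_{j'}(m',t')$. Since $r'$ is a least maximizer,
$$\Phi_j(m,t,r')-\Phi_j(m,t,r)\ge\Phi_{j'}(m',t',r')-\Phi_{j'}(m',t',r)>0.$$
This contradicts the choice of $r$.

Both factors in $H_j$ are nonnegative, and both have now been shown to be monotone in the required directions in $j,m,t,z$. The assertions about $H_j$ and $h_j$ follow. ∎

**Lemma 3.** *For every $t\le t_0$ we have $f(t)\ge W_K\,\mathbf P(\tau_K\le t)$.*

**Proof.** On $\{\tau_K>t\}$ put $n=N(t)<K$ and $a=t-T_n$. Given $\mathcal F_t$, the gap in progress has the law of $S$ conditioned on $S>a$. This law is stochastically larger than $F$. By Lemma 2, on this event,
$$\mathbf E\big[g(M_{\tau_K})-g(M_t)\mid\mathcal F_t\big]=\int_a^\infty H_{K-n}(M_t,T_n,z)\,\frac{dF(z)}{\bar F(a)}\le h_{K-n}(M_t,T_n)\le W_K.$$
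Hence
$$W_K\le\mathbf Eg(M_{t\wedge\tau_K})+W_K\mathbf P(\tau_K>t)\le f(t)+W_K\mathbf P(\tau_K>t).\qquad∎$$

### 3.2. An unbounded number of catches

**Theorem 1.** *Consider one rod, one stop, a concave utility, a convex cost and a deadline. If a plan has $W>B$, then*
$$\frac CW\ge\frac{\delta^2}2,\qquad\text{where }\delta=1-\frac BW.$$
*Consequently, every plan satisfies $B\ge W-\sqrt{2WC}\ge W/2-C$.*

**Proof.** Put $b=B/W\in[0,1)$ and apply Section 3.1 with $\kappa=(1-b^2)/2$. Let $G$ be the distribution function of $\tau_K$. Since $f\le B+c$, Lemma 3 gives
$$c(\tau_K)\ge\big(W_KG(\tau_K)-B\big)^+.$$
As in the first passage argument of [5], we use the fact that $G(\tau_K)$ stochastically dominates a uniform variable on $[0,1]$. Thus
$$C_K\ge\int_b^1(W_Kv-B)\,dv=\kappa W_K-B(1-b).$$
By the optimality of $\tau_K$, the given plan $\tau$ satisfies
$$\kappa\,\mathbf Eg(M_{\tau\wedge T_K})-\mathbf Ec(\tau\wedge T_K)\le B(1-b).$$
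Let $K\to\infty$. Monotone convergence gives
$$C\ge\kappa W-B(1-b)=W(1-b)^2/2.$$
This proves $B\ge W-\sqrt{2WC}$, which is trivial when $W\le B$. Finally, $\sqrt{2WC}\le W/2+C$. ∎

### 3.3. Linear utility and linear cost

Now let $g(m)=m$ and $c(t)=\pi t$ with $\pi>0$, and remove the deadline. A plan is any stopping time with finite mean, and $B=\sup_{t\ge0}[f(t)-\pi t]$. Thus we compare paying by the hour with buying the best ticket in advance.

Put $\mu(r)=\int_0^r\bar F(z)\,dz$. Consider the angler who leaves as soon as a gap reaches length $r$. The time of his last catch is a geometric sum. The next proof adds a bounded independent variable to this sum so that it becomes exactly exponential. The rate is the Lundberg exponent of ruin theory.

**Lemma 4.** *Let $p=F(r)\in(0,1)$, $q=1-p$ and $\theta\ge1$. There is a random time $\rho\ge0$, independent of the rod, such that*
$$\mathbf EU(\rho)\ge(1-e^{-\theta})\frac pq,\qquad\mathbf E\rho\le\theta\,\frac{\mu(r)}q.$$

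**Proof.** Let $F_r$ be the restriction of the measure $dF$ to $[0,r]$, and let $\widehat F_r$ be its Laplace transform. Let $L$ have the probability law $q\sum_{n\ge0}F_r^{*n}$. Then
$$\mathbf Ee^{-\lambda L}=\frac q{1-\widehat F_r(\lambda)},\qquad\mathbf EL+r=\frac1q\int_0^rz\,dF(z)+r=\frac{\mu(r)}q.$$
Since $F_r$ has mass $p$ and is carried by $[0,r]$,
$$U(t)\ge\sum_{n\ge1}F_r^{*n}([0,t])\ge\frac pq\,\mathbf P(L\le t-r).\tag{4}$$

Choose $\gamma>0$ with $\int_0^re^{\gamma z}\,dF(z)=1$. Let $Y$ be independent of $L$ and of the rod, with density
$$\frac\gamma q\int_y^re^{\gamma(z-y)}\,dF(z),\qquad0\le y\le r.$$
By Fubini's theorem, the Laplace transform of this function is
$$\frac\gamma{q(\gamma+\lambda)}\int_0^r\big(e^{\gamma z}-e^{-\lambda z}\big)\,dF(z)=\frac\gamma{\gamma+\lambda}\cdot\frac{1-\widehat F_r(\lambda)}q.$$
At $\lambda=0$ this equals $1$, so the function is a probability density. Multiplication by $\mathbf Ee^{-\lambda L}$ shows that $L+Y$ is exponential with rate $\gamma$. In particular,
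$$1/\gamma=\mathbf EL+\mathbf EY\le\mu(r)/q.$$

Put $\rho=r-Y+\theta/\gamma$. By (4),
$$\mathbf EU(\rho)\ge\frac pq\,\mathbf P(L+Y\le\theta/\gamma)=\frac pq(1-e^{-\theta}).$$
Moreover, $\mathbf E\rho=r+\mathbf EL+(\theta-1)/\gamma\le\theta\mu(r)/q$. ∎

**Theorem 2.** *Consider one rod, one stop, linear utility, linear cost and no deadline. For every plan and every $\theta\ge1$,*
$$B\ge(1-e^{-\theta})W-\theta C.$$
*In particular, $B\ge(1-1/e)W-C$. If $0<C\le W/e$, then the advantage $W-C-B$ of the plan is at most $C\ln(W/C)$.*

**Proof.** We may assume that $B<\infty$ and, after rescaling, that $\mathbf EX=1$. Then $U(t)\le B+\pi t$ for all $t$. Lemma 4 gives
$$(1-e^{-\theta})F(r)\le\theta\pi\mu(r)+B\bar F(r)\tag{5}$$
whenever $0<F(r)<1$. The inequality is trivial if $F(r)=0$. It extends by continuity to $r=\inf\{z:F(z)=1\}\le\infty$, and beyond this point both sides are constant.

Put $r=R_n$ in (5), sum, and take expectations. By (1), by (2) with $\psi(t)=t$, and by (3) with $\chi=1$, we obtain $(1-e^{-\theta})W\le\theta C+B$. For the last assertion take $\theta=\ln(W/C)$. ∎

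## 4. Construction of a timetable for several rods and two stops

### 4.1. Arbitrary rods

Theorems 1 and 2 fail for two rods, as Section 5 shows. What remains true is that the expected future gain up to any date is at most that of a new expedition lasting from time zero to that date.

**Lemma 5.** *For any number of rods, any utility and $t\le T$,*
$$\mathbf E[g(M_T)-g(M_t)\mid\mathcal F_t]\le f(T).$$

**Proof.** Given $\mathcal F_t$, the rods are independent. The gap in progress on rod $i$ is stochastically larger than $S^i_1$. Hence so is the time, measured from zero, of its first catch after $t$. The later gaps and all future weights are fresh. We can therefore couple the conditional law of $M_T-M_t$ with a copy $M'_T$ of $M_T$ so that $M_T-M_t\le M'_T$ in every coordinate. Then
$$g(M_T)-g(M_t)\le g(M_T-M_t)\le g(M'_T).\qquad∎$$

The next lemma cuts time where a function crosses geometric levels, a customary device in inequalities such as that of [10]. The random shift of the levels is borrowed from online bidding [6].

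**Lemma 6.** *Let $A\ge0$ be a nondecreasing process adapted to a filtration $(\mathcal G_t)$. Let $\varphi$ be continuous and nondecreasing on $[0,t_0]$, and suppose that*
$$\mathbf EA_T\le\varphi(T),\qquad\mathbf E[A_T-A_t\mid\mathcal G_t]\le\varphi(T)\qquad(t\le T\le t_0).$$
*Then, for every stopping time $\tau\le t_0$ and every $s>0$,*
$$s\,\mathbf EA_\tau\le e^s\,\mathbf E\varphi(\tau)-\varphi(0).$$

**Proof.** By adding a constant to $\varphi$ and letting it tend to zero, we may assume that $\varphi(0)>0$. For $\xi\in[0,1)$ and $j\ge0$ put
$$x_j=\varphi(0)e^{s(j+\xi)},\qquad d_j=\max\{t\le t_0:\varphi(t)\le x_j\}.$$
Then $d_j=t_0$ for large $j$, and $\{\tau>d_j\}=\{\varphi(\tau)>x_j\}\in\mathcal G_{d_j}$. Since $A$ is nondecreasing,
$$A_\tau\le A_{d_0}+\sum_{j\ge0}\mathbf 1_{\{\tau>d_j\}}(A_{d_{j+1}}-A_{d_j}).$$
Consequently,
$$\mathbf EA_\tau\le x_0+e^s\,\mathbf E\sum_{j\ge0}x_j\mathbf 1_{\{x_j<\varphi(\tau)\}}.$$
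Integration over $\xi\in[0,1)$ turns the right side into
$$\frac{\varphi(0)(e^s-1)}s+\frac{e^s\big(\mathbf E\varphi(\tau)-\varphi(0)\big)}s.\qquad∎$$

**Theorem 3.** *Consider any number of rods, with utilities, costs and deadline as in Section 1.1.*

(i) *Every one-stop plan satisfies $\mathbf Eg(M_\tau)\le e\,\mathbf Ef(\tau)$.*

(ii) *If a one-stop plan has $W>B$, and $\delta=1-B/W$, then $C/W\ge\delta-1+e^{-\delta}$.*

(iii) *Every plan with one or two stops satisfies $B\ge W/e-C$.*

**Proof.** By Lemma 5, we may apply Lemma 6 to $A_t=g(M_t)$ and any continuous nondecreasing $\varphi\ge f$. The choice $\varphi=f$, $s=1$ gives (i).

The choice $\varphi=B+c$, $s=\delta$ gives $\delta W+B\le e^\delta(B+C)$. The left side equals $W$, and (ii) follows.

For (iii) with two stops, apply (i) to the first period. Then apply it to the second period, with the outcome of the first set of rods fixed. This yields
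$$W/e-C\le\mathbf E\big[f^{\mathfrak a}(\tau)-c^{\mathfrak a}(\tau)+f^{\mathfrak b}(\sigma)-c^{\mathfrak b}(\sigma)\big]\le B,$$
because $\tau+\sigma\le t_0$. For one stop, omit the second period. ∎

In [9] the first stop is sought among rules tied to one of the two rods, and in the game a leader ends the expedition for both anglers. Part (i) gives a guarantee in two related situations.

**Corollary 1.** (a) *Let there be two rods and $g(m)=g_1(m_1)+g_2(m_2)$, where $g_1,g_2$ are utilities. For every plan there is a randomized plan that observes only one suitably chosen rod, has the same law of duration, and has expected utility at least $\frac12(1+1/e)W$.*

(b) *Let two anglers have independent, identically distributed sets of rods and the same utility. Suppose that one of them ends the expedition for both, observing only his own rods. Then the other obtains at least $1/e$ of the leader's expected utility.*

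**Proof.** Part (b) restates Theorem 3(i). For (a), put $W_i=\mathbf Eg_i(M^i_\tau)$ and suppose that $W_1\ge W_2$. Run the plan on rod 1 and a simulated independent copy of rod 2. Rod 1 still yields $W_1$. By Theorem 3(i) for the utility $g_2$, the real rod 2 yields at least $W_2/e$. ∎

### 4.2. Rods with decreasing failure rates

Brown [4] proved that the renewal function $U$ is concave when $F$ has a decreasing failure rate. This class contains all mixtures of exponential laws. We use only the concavity of $U$. Since $U$ is also continuous and $U(0)=0$, it is the integral of its nonincreasing right derivative $u$.

**Lemma 7.** *If $U$ is concave, then for all $t,r\ge0$,*
$$F(r)\le\bar F(r)\,U(t)+\int_0^r\bar F(z)\,u(t+z)\,dz.$$

**Proof.** Decomposition according to the last catch before $t+r$ gives
$$1=\bar F(t+r)+\int_0^{t+r}\bar F(t+r-y)\,u(y)\,dy\le\bar F(r)\big(1+U(t)\big)+\int_0^r\bar F(r-z)\,u(t+z)\,dz.$$
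Replacing $\bar F(r-z)$ by $\bar F(z)$ can only increase the last integral. To see this, integrate over $[0,r]$ the inequality
$$\big(\bar F(z)-\bar F(r-z)\big)\big(u(t+z)-u(t+r-z)\big)\ge0.\qquad∎$$

**Theorem 4.** *Let all rods have concave renewal functions, and let the utilities be linear. Every one-stop plan satisfies*
$$\mathbf Ef(\tau)\ge W/2,\qquad f(\mathbf E\tau)\ge(1-1/e)W.\tag{6}$$
*With one or two stops and a deadline, $B\ge W/2-C$. If the costs are convex, then $B\ge(1-1/e)W-C$, and the timetable given by the mean durations of the plan achieves this bound.*

**Proof.** By linearity and (1), it is enough to prove (6) for the count of each rod separately. Put $w=\mathbf EN(\tau)$ and $d=\mathbf E\tau$. We may assume that $d>0$.

Use Lemma 7 with $r=R_n$ and $t=T_n$, and sum by (1)–(3). This gives
$$w\le\mathbf EU(T_{N(\tau)})+\mathbf EU(\tau)\le2\,\mathbf EU(\tau).$$
Next use it with $r=R_n$ and a fixed $t>0$. Since $u(t+z)\le u(t)$, summation gives
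$$w\le U(t)+d\,u(t).$$
Hence $e^{t/d}(w-U(t))$ is nonincreasing, and $U(d)\ge(1-1/e)w$. This proves (6).

The same argument applies to each rod of the second period, with $\sigma$ in place of $\tau$. The bound $B\ge W/2-C$ follows as in Theorem 3(iii). The timetable $(\mathbf E\tau,\mathbf E\sigma)$ meets the deadline, and for convex costs it costs at most $C$ by Jensen's inequality. ∎

## 5. Examples

**Example 1 (Theorem 1 is sharp for every $\delta\in(0,1]$).** Take unit weights, $g(m)=m\wedge1$, $t_0=1$ and $c(t)=\delta t$. Let a gap be uniform on $[0,1]$ with probability $\delta$, and uniform on $[0,\varepsilon]$ otherwise. Then $f=F$ and $B=1-\delta$. The plan $\tau=T_1$ has $W=1$, and $C\to\delta^2/2$ as $\varepsilon\to0$.

Since $\delta-1+e^{-\delta}=\delta^2/2+O(\delta^3)$, this also shows that Theorem 3(ii) is sharp to leading order as $\delta\to0$.

**Example 2 (Theorems 2 and 4 are sharp).** A *fragile rod* has two kinds of gaps. With probability $1-\varepsilon$ a gap is short, exponential with mean $\varepsilon$. Otherwise it is long, exponential with mean $1/\varepsilon$. This law has a decreasing failure rate.

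Let $L_\varepsilon$ be the start of the first long gap, and let $\lambda_\varepsilon$ be the first time at which a gap reaches length $\sqrt\varepsilon$. The number of short gaps before $L_\varepsilon$ is geometric with mean $(1-\varepsilon)/\varepsilon$. The probability that one of them exceeds $\sqrt\varepsilon$ is at most $\varepsilon^{-1}e^{-1/\sqrt\varepsilon}$. The long gap exceeds any fixed $T$ with probability tending to one.

By the law of large numbers, $L_\varepsilon$ therefore converges in law to a standard exponential variable $L$, and
$$\lambda_\varepsilon-L_\varepsilon\to0,\qquad\sup_{t\le T}|\varepsilon N(t)-t\wedge L_\varepsilon|\to0\qquad\text{in probability.}$$
Also, $N(T)$ is less than the index of the first gap exceeding $T$. This index is geometric with parameter at least $\varepsilon e^{-\varepsilon T}$, so $\varepsilon N(T)$ is uniformly integrable.

Give each fish weight $\varepsilon$ and take $g(m)=m$. Then $f(t)\to1-e^{-t}$ locally uniformly. For the plan $\tau=\lambda_\varepsilon\wedge T$, letting $\varepsilon\to0$ and then $T\to\infty$ gives
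$$W\to1,\qquad\mathbf E\tau\to1,\qquad\mathbf Ef(\tau)\to\mathbf E(1-e^{-L})=\tfrac12.$$
With $t_0=T$ and $c=f$ we have $B=0$. So the constant $1/2$ in Theorem 4 is best possible.

With $c(t)=e^{-\theta}t$ we have $C\to e^{-\theta}$ and $B\to1-e^{-\theta}-\theta e^{-\theta}$. The limit of $B$ is the same without a deadline, because $f$ is concave. Thus Theorem 2 is sharp for every $\theta\ge1$. The case $\theta=1$ shows that $1-1/e$ is best possible in Theorem 4.

**Example 3 (a second rod breaks Theorem 1).** Let rod 1 be fragile, with weights equal to $1$ with probability $\varepsilon$ and to $0$ otherwise. Let rod 2 have unit weights, and take $g=(m_1+m_2)\wedge1$. Let $\Theta$ be the time of the first fish of positive weight. The plan $\tau^\eta$ stops at $\Theta$, except that it leaves at $\lambda_\varepsilon$ if $\lambda_\varepsilon<\eta\wedge\Theta$.

The index of the first positive weight on rod 1, multiplied by $\varepsilon$, converges to a standard exponential variable $D$ independent of $L$. So in the limit, rod 1 delivers such a fish at time $D$ if $D<L$, and never otherwise. All payoffs are bounded, and
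$$f(t)\to1-\tfrac12(1+e^{-2t})\,\bar F_2(t)\qquad\text{uniformly on }[0,t_0].$$

(a) Take $t_0=1$, $c(t)=t$ and $\bar F_2(t)=2(1-t)/(1+e^{-2t})$, which decreases from $1$ to $0$ on $[0,1]$. Then $f(t)\to t$ and $B\to0$. The plan $\Theta$ has $W=1$ and $C\to1/2$. Comparing $\tau^\eta$ with it, we find for $\tau^\eta$ that
$$W-2C\to\int_0^\eta e^{-2t}\Big(2\int_t^1\bar F_2(z)\,dz-\bar F_2(t)\Big)dt.$$
The integrand is positive at $t=0$, because $\bar F_2(z)>1-z$ on $(0,1)$. Hence $B<W/2-C$ for small $\eta$ and sufficiently small $\varepsilon$, although the utility is concave and the cost is linear.

(b) Take $F_2$ uniform on $[T,T+1]$, $t_0=T+1$ and $c=f$, so that $B=0$. Choose $\eta$ with $1-e^{-2\eta}=3/5$. Let $\varepsilon\to0$ and then $T\to\infty$.

The variable $v=1-e^{-2(D\wedge L)}$ is uniform on $[0,1]$. It is independent of the event $\{D<L\}$, which has probability $1/2$. In the limit, stopping at $D\wedge L$ costs $v/2$, and waiting for rod 2 costs $3/4$ on average. Therefore
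$$W\to\frac12+\frac12\cdot\frac25=\frac7{10},\qquad C\to\frac12\cdot\frac14+\frac12\Big(\frac9{100}+\frac25\cdot\frac34\Big)=\frac8{25}.$$
So $1/e$ in Theorem 3(iii) cannot be replaced by a number greater than $16/35$.

**Example 4 (a second rod breaks Theorem 2).** Take $g=m_1+m_2$ and $c(t)=t/e$, with no deadline. Let rod 1 be as in Example 2. Rod 2 has weights $e^{-2}/\varepsilon$. Its gap is uniform on $[2,2+\varepsilon]$ with probability $\varepsilon$, and uniform on $[\varepsilon^{-2},2\varepsilon^{-2}]$ otherwise.

For $t<\varepsilon^{-2}$ we have $U_2(t)\le\varepsilon/(1-\varepsilon)$. For larger $t$, at most $\varepsilon^2t$ gaps of the second kind are completed, so $U_2(t)\le(\varepsilon^2t+1)/(1-\varepsilon)$. For $\varepsilon\le1/2$ it follows that
$$\mathbf EM^2_t\le\frac{e^{-2}}{1-\varepsilon}\mathbf 1_{\{t>2\}}+\varepsilon t\qquad(t\ge0).$$
Together with the concavity of $\mathbf EM^1_t$, this gives
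$$\limsup_{\varepsilon\to0}B\le\sup_{t\ge0}\big[1-e^{-t}+e^{-2}\mathbf 1_{\{t\ge2\}}-t/e\big]=1-2/e.$$
On the other hand, $\mathbf EM^2_t\to e^{-2}$ for every $t>2$. So the plan $\lambda_\varepsilon\wedge T$ has $W\to1+e^{-4}$ and $C\to1/e$ as $\varepsilon\to0$ and then $T\to\infty$. Thus $B<(1-1/e)W-C$ for suitable $T$ and $\varepsilon$.

**Example 5 (the constant $e$ is exact if the next bite can be foreseen).** This example lies outside the model of Section 1.1. The angler has one rod, learns the length of each gap when it begins, and gains the number of casts $A_t=N(t)+1$. Thus $f=1+U$. After the next catch the gaps are fresh, so the hypotheses of Lemma 6 hold with $\varphi=f$. Parts (i) and (ii) of Theorem 3 remain valid, with the same proofs. We show that both are now sharp.

Fix $\delta\in(0,1)$ and $\beta>0$. Let $S_n=\xi_n^\beta$, where the $\xi_n$ are i.i.d. and $\mathbf P(\xi_n>x)=1/x$ for $x\ge1$. Take $c(t)=(t^{1/\beta}-1)^+$. The count $N(t)+1$ is at most the index of the first gap exceeding $t$. Hence $f\le1/\bar F=1+c$, and $B=1$.

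Put
$$Z_n=\max(1,\xi_1,\dots,\xi_n),\qquad\nu=\min\{n\ge1:\xi_n>e^\delta Z_{n-1}\}.$$
At a value $z$, the sequence $Z$ waits on average $z$ steps. It is then multiplied by an independent copy of $\xi_1$. Since $\mathbf E[\xi_1;\xi_1\le e^\delta]=\delta$, we get
$$\mathbf E\nu=\sum_{j\ge0}\delta^j=\frac1{1-\delta}.$$
On $\{\nu\ge n\}$, the conditional probability of $\nu=n$ given $\xi_1,\dots,\xi_{n-1}$ is $e^{-\delta}/Z_{n-1}$. Hence $\mathbf EZ_{\nu-1}=e^{-\delta}\mathbf E\nu$.

The angler can stop at $\tau=T_{(\nu\wedge K)-1}$, which is at most $t_0=Ke^{K\beta}$. This plan has
$$W=\mathbf E(\nu\wedge K),\qquad\mathbf Ef(\tau)\le1+C\le K^{1/\beta}\,\mathbf EZ_{\nu-1}.$$
Let $\beta\to\infty$ and then $K\to\infty$. We obtain $1-B/W\to\delta$ and $\limsup C/W\le\delta-1+e^{-\delta}$, which matches (ii). Also $\liminf W/\mathbf Ef(\tau)\ge e^\delta$, which matches (i) as $\delta\uparrow1$.

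**Example 6 (subadditivity cannot be dropped).** Take a Poisson rod of rate $\lambda$ with unit weights, $g(m)=(m-1)^+$, $t_0=1$ and $c=f$. Then $B=0$ and $f(t)\le\lambda^2t^2/2$. Leave at time $\eta$ if nothing has been caught, and at time $1$ otherwise. As $\lambda\to0$,
$$W\ge(1+o(1))\lambda^2\eta(1-\eta),\qquad C\le(\lambda^2\eta^2+\lambda^3\eta)/2.$$
So $W/C$ can be arbitrarily large, and no $\kappa>0$ works for general nondecreasing $g$.

## 6. Conclusions

For subadditive utilities, the value of watching the rods has a bound that does not depend on the holding-time laws, the number of rods or the deadline. With one rod and one stop, the sharp bounds are those of Theorem 1 for concave utility and convex cost, and of Theorem 2 for linear payoffs without a deadline. In both cases a second rod makes observation strictly more valuable in the worst case. For linear utilities and decreasing failure rates, the sharp constants hold for the whole two-stop problem with any number of rods.

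Two questions are not settled here. The first is the exact constant in Theorem 3(iii), which lies in $[1/e,16/35]$. Example 5 shows that an improvement must use more than the hypotheses of Lemma 6. The second is whether the constant $1-1/e$ of Theorem 2 survives a deadline when the renewal function is not concave. Theorem 1 gives $1/2$ in that case.
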